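# A renewal-equation proof of a corrected stability theorem for an age-dependent SIR model under state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vaccination law of Sonveaux and Winkin for an age-dependent SIR model is considered. Their main theorem states that, under certain conditions on the feedback gains, the infected population of an approximate linear closed-loop model decays exponentially. These conditions are shown to be insufficient, so the statement needs a correction. A short proof is then given of a corrected theorem, which characterizes the bounded gains for which the conclusion holds. The closed loop is reduced to one scalar renewal equation. When its kernel has $L^1$ norm less than one, decay follows by looking at a maximum, and for nonnegative kernels this condition is also necessary. The proof applies with or without the approximation. Finally, for continuously differentiable transmission and removal rates, the explicit gains that Sonveaux and Winkin proposed to keep the vaccination nonnegative are shown to give exponential decay of the infection in the nonlinear model.

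## 1 Introduction

A vaccination policy must deal with the continual arrival of susceptible newborns. Every cohort leaves the population in finite time, so a disease can persist only by passing to later cohorts. Age-dependent SIR models describe this mechanism by partial integro-differential equations (PIDE), see e.g. [6] and [7].

Feedback linearization was used to design vaccination laws for models without age structure, see e.g. [2]. Sonveaux and Winkin [11] extended it to the PIDE model. Their main stabilization result, [11, Theorem 5], concerns a linear closed-loop model in which a Dirac mass at birth is replaced by a function. The model with the Dirac mass is the subject of a conjecture [11, Remark 2]. Their argument uses boundary control theory on $L^1$, a triangularization by a Riccati equation, estimates of the triangular semigroup and the bounded perturbation theorem. All references here are to the arXiv text of May 2022.

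**That theorem is false as printed** (Proposition 1), so it cannot be proved verbatim. Theorem 1 below establishes its conclusion for all integrable initial data and for exactly those bounded gains for which it is true. It covers the conjectured case at the same time. None of the four tools above is needed. For all the gains designed below, stability of the linear model follows from Lemma 1 and the one-paragraph proof of Theorem 1(a). The Paley–Wiener theorem is used only to complete the characterization for kernels that change sign.

The method is classical. Renewal equations in population dynamics go back to Sharpe and Lotka [10] and Feller [4]. The closest work in control is that of Karafyllis and Krstic [8], who stabilize an age-structured chemostat through an integral delay equation. Criteria in terms of characteristic roots are standard [5, Chap. 9] and are applied to $2\times2$ hyperbolic systems in [1]. Abstract criteria for positive boundary-coupled systems are given in [3]. The feedback law, its normal form and the gains (14) are due to [11]. The contribution of this paper is to apply the renewal method to that closed loop.

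Section 2 presents the models and Section 3 derives the renewal equation. Section 4 contains the corrected theorem, a design rule and the counterexample. Section 5 treats the nonlinear model.

## 2 Model formulation

### 2.1 SIR model and feedback law

Let $L>0$ be the maximal age and $B>0$ the birth rate. Let $\mu,\gamma\ge0$ be the death and recovery rates, and let $\beta>0$ be the transmission coefficient. It is assumed that $\beta$ and the removal rate $m=\mu+\gamma$ belong to $C^1[0,L]$. With $D=\partial_t+\partial_a$ and $J(t)=\int_0^L I(t,a)\,da$, the PIDE model is

$$
\begin{aligned}
DS&=-(\Theta+\mu+\beta J)S, & S(t,0)&=B,\\
DI&=-mI+\beta SJ, & I(t,0)&=0,\\
DR&=\Theta S+\gamma I-\mu R, & R(t,0)&=0.
\end{aligned}\tag{1}
$$

For gains $\alpha_1,\alpha_2\in L^\infty(0,L)$, the vaccination law of [11] is

$$
\Theta=\alpha_2-\mu-m-\beta J+\int_0^L\beta S\,da-\frac1J\int_0^L mI\,da+\frac{\big(\alpha_1+m(m-\alpha_2)\big)I}{\beta SJ}.\tag{2}
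$$

### 2.2 Model in normal form

Set $b=\beta(0)B$, $h=\beta'/\beta$, $g=mh-m'$ and

$$
G=g-\alpha_1,\qquad H=h-\alpha_2,\qquad M=\begin{pmatrix}0&1\\G&H\end{pmatrix},\qquad e_2=\begin{pmatrix}0\\1\end{pmatrix}.
$$

In the coordinates $x=(I,\ \beta SJ-mI)^T$, the closed-loop model of [11] is

$$
Dx=Mx,\qquad x(t,0)=bJ(t)e_2.\tag{3}
$$

This follows from (1) and (2) when $I(t,L)=0$. The additional term that appears otherwise is handled in Section 5.

Theorem 5 of [11] concerns the approximation

$$
Dx=Mx+b\,d_k(a)J(t)e_2,\qquad x(t,0)=0,\tag{4}
$$

where the functions $d_k\ge0$ have integral one and concentrate at $0$ as $k\to\infty$. In both models, $I$ denotes the first component of $x$ and $J$ its integral. The state space is $X=L^1(0,L)^2$, with norm $\|x\|=\|x_1\|_1+\|x_2\|_1$.

To treat the two models together, fix a probability measure $\eta$ on $[0,L)$. Model (3) corresponds to $\eta=\delta_0$ and Model (4) to $\eta=d_k(a)\,da$. The analysis of these linear models uses only that $b>0$ and that $G$ and $H$ are integrable.

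## 3 Dynamical analysis of the linear closed loop

Let $\Phi(a,\sigma)$ be the transition matrix of the ordinary differential equation $y'=M(a)y$. Let $C_0$ bound its $\ell^1$ operator norm for $0\le\sigma\le a\le L$. The first component $\varphi(a,\sigma)$ of $\Phi(a,\sigma)e_2$ is, as a function of $a$, the solution of

$$
y''=Hy'+Gy,\qquad y(\sigma)=0,\quad y'(\sigma)=1.
$$

Solutions are understood in the usual mild sense, by variation of constants along characteristics. Thus $x\in C([0,\infty);X)$ and

$$
x(t,a)=\mathbf 1_{a>t}\,\Phi(a,a-t)x_0(a-t)+b\int_{[(a-t)^+,\,a]}\Phi(a,\sigma)e_2\,J(t-a+\sigma)\,\eta(d\sigma).\tag{5}
$$

Define the kernel

$$
\psi(\tau)=b\int_{[0,L-\tau]}\varphi(\sigma+\tau,\sigma)\,\eta(d\sigma)\qquad(0\le\tau\le L),
$$

and set $\psi(\tau)=0$ for $\tau>L$. For Model (3), this is simply $\psi(\tau)=b\,\varphi(\tau,0)$ on $[0,L]$.

**Lemma 1 (Well-posedness and renewal equation).** *For every $x_0\in X$ there is a unique solution. It satisfies*

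$$
J(t)=f(t)+\int_0^t\psi(\tau)J(t-\tau)\,d\tau,\qquad\text{where } |f(t)|\le C_0\|x_0\|\,\mathbf 1_{t<L},\tag{6}
$$

*and*

$$
\|x(t)\|\le C_0\|x_0\|\,\mathbf 1_{t<L}+bC_0\int_{(t-L)^+}^t|J(s)|\,ds.\tag{7}
$$

*Proof.* Integrate the first component of (5) over $a$, and put $\tau=a-\sigma$ in the second term. This gives (6), with the continuous function $f$ coming from the first term. Integrating the norm of (5) in the same way gives (7).

Since $|\psi|\le bC_0$, Picard iteration gives a unique continuous solution $J$ of (6). Inserting it in (5) gives the unique solution $x$. $\square$

## 4 Closed-loop stabilization of the linear models

### 4.1 Stabilizing law

Put

$$
\rho(\omega)=\int_0^L|\psi(\tau)|e^{\omega\tau}\,d\tau,\qquad \hat\psi(\lambda)=\int_0^L\psi(\tau)e^{-\lambda\tau}\,d\tau.
$$

**Theorem 1 (Exponential decay of the infection).** *Consider Model (3) or Model (4).*

*(a) If $\omega>0$ and $\rho(\omega)<1$, then*

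$$
\|I(t,\cdot)\|_1\le\|x(t)\|\le Ce^{-\omega t}\|x_0\|\qquad(t\ge0,\ x_0\in X),\tag{8}
$$

*where $C$ depends only on $b$, $C_0$, $L$ and $\omega$. Such an $\omega$ exists whenever $\rho(0)<1$.*

*(b) If $\hat\psi(\lambda)=1$ for some $\lambda$ with $\operatorname{Re}\lambda\ge0$, then there is a solution for which $\|I(t,\cdot)\|_1$ does not tend to zero. Such a $\lambda$ exists whenever $\hat\psi(0)\ge1$.*

*(c) If there is no such $\lambda$, then (8) holds for some $C,\omega>0$.*

*Hence the infection tends to zero for all initial data if and only if $\hat\psi\ne1$ on the closed right half-plane, and the convergence is then exponential. When $\psi\ge0$, parts (a) and (b) alone show that the exact condition is $\int_0^L\psi<1$.*

*Proof.* (a) By (6) and Grönwall's inequality, $|J|\le C_0e^{bC_0L}\|x_0\|$ on $[0,L]$. Let $u(t)=e^{\omega t}|J(t)|$. For $t\ge L$, (6) gives

$$
u(t)\le\rho(\omega)\max_{[0,t]}u.
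$$

Since $\rho(\omega)<1$, a positive maximum of $u$ over an interval $[0,T]$ can only be attained before time $L$. Therefore

$$
|J(t)|\le C_0e^{(bC_0+\omega)L}e^{-\omega t}\|x_0\|\qquad(t\ge0),\tag{9}
$$

and (7) yields (8). The last assertion follows from the continuity of $\rho$.

(b) Let

$$
v(a)=b\int_{[0,a]}\Phi(a,\sigma)e_2\,e^{-\lambda(a-\sigma)}\,\eta(d\sigma).
$$

Its first component has integral $\hat\psi(\lambda)=1$. Since $\Phi(a,a-t)\Phi(a-t,\sigma)=\Phi(a,\sigma)$, the function $e^{\lambda t}v(a)$ satisfies (5) with $J(t)=e^{\lambda t}$. Its real part is a solution with $\|I(t,\cdot)\|_1\ge|\operatorname{Re}e^{\lambda t}|$, which does not tend to zero. If $\hat\psi(0)\ge1$, a real root $\lambda\ge0$ exists because $\hat\psi(\lambda)\to0$ as $\lambda\to+\infty$.

(c) By the Riemann–Lebesgue lemma, the entire function $\hat\psi$ tends to zero as $|\lambda|\to\infty$ in $\operatorname{Re}\lambda\ge-1$. Hence there are $\omega,\delta>0$ such that $|1-\hat\psi|\ge\delta$ on $\operatorname{Re}\lambda\ge-\omega$. By Grönwall's inequality, $J$ grows at most exponentially. Taking Laplace transforms in (6) therefore gives $\hat J=\hat f/(1-\hat\psi)$ for large $\operatorname{Re}\lambda$.

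The Paley–Wiener theorem [9, Theorem 19.2] states that the Laplace transform is, up to a constant factor, an isometry from $L^2(0,\infty)$ onto the Hardy space $H^2$ of the right half-plane. Multiplication by $1/(1-\hat\psi(\cdot-\omega))$ has norm at most $1/\delta$ on $H^2$. By uniqueness of the Laplace transform,

$$
\|e^{\omega t}J\|_{L^2}\le\delta^{-1}\|e^{\omega t}f\|_{L^2}\le\delta^{-1}\sqrt L\,e^{\omega L}C_0\|x_0\|.
$$

The Cauchy–Schwarz inequality in (7) now gives (8). $\square$

### 4.2 Design procedure

Choose $r_1\in C^1[0,L]$ and $r_2\in L^\infty(0,L)$, and take

$$
\alpha_1=g+r_1'+r_1r_2,\qquad \alpha_2=h+r_1+r_2.\tag{10}
$$

The equation for $\varphi$ becomes $(\frac{d}{da}+r_2)(\frac{d}{da}+r_1)y=0$, so that

$$
\varphi(a,\sigma)=\int_\sigma^a\exp\Big(-\int_\sigma^s r_2-\int_s^a r_1\Big)\,ds\ \ge0.\tag{11}
$$

**Corollary 1 (Choice of the gains).** *Assume (10) with $r_1\ge p$ and $r_2\ge q$, where $p,q>0$ are constants with $pq>b$. Then (8) holds for Model (3), and for Model (4) uniformly in $k$, at every rate $\omega\in(0,\min\{p,q\})$ such that $(p-\omega)(q-\omega)\ge b$. In particular, $r_1=r_2=\omega+\sqrt b$ achieves any prescribed rate $\omega>0$.*

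*Proof.* By (11), $0\le\psi(\tau)\le b\int_0^\tau e^{-qs}e^{-p(\tau-s)}ds$. Since $\psi$ vanishes after $L$,

$$
\rho(\omega)<\frac{b}{(p-\omega)(q-\omega)}\le1.
$$

Theorem 1(a) applies. $\square$

### 4.3 The original conditions

In the present notation, the hypotheses of [11, Theorem 5] ask for constants $c_1,c_2$ with

$$
\begin{gathered}
c_1>\max\Big\{1,\ \sup(-G),\ \frac bK\Big\},\\
\max\Big\{0,\ \frac{b(1+Kc_1)}{1+b}-K,\ \sup(-H)\Big\}<c_2\le K(c_1-1).
\end{gathered}\tag{12}
$$

Here $K>0$ is an upper bound for a $C^1$ solution of $\kappa'+\kappa^2-H\kappa+G=0$.

**Proposition 1 (Insufficiency of the original conditions).** *For Model (3), and for Model (4) with any $k$, there are gains satisfying (12) and a nonnegative solution with $\|I(t,\cdot)\|_1=e^{\lambda t}$ for some $\lambda>0$. If $bL^2>2$, the gains $\alpha_1=g$, $\alpha_2=h$ have this property for Model (3) and for Model (4) with all large $k$.*

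*Proof.* Once $K$ is given, (12) holds for any bounded gains. Indeed, take $c_2=K(c_1-1)$. The inequality $c_2>b(1+Kc_1)/(1+b)-K$ then reduces to $Kc_1>b$, so all the conditions hold for large $c_1$.

Now take $\alpha_1=g$ and $\alpha_2=h-c$, with a constant $c\ge0$. Then $G=0$ and $H=c$, so $\kappa=0$ and $K=1$ are admissible. Moreover,

$$
\Phi(a,\sigma)e_2=\Big(\int_0^{a-\sigma}e^{cs}ds,\ e^{c(a-\sigma)}\Big)^T\ge0.
$$

By monotone convergence, $\hat\psi(0)>1$ for large $c$. For $c=0$, one has $\hat\psi(0)=\frac b2\int(L-\sigma)^2\eta(d\sigma)$. This equals $bL^2/2$ for Model (3), and tends to that value for Model (4) as $k\to\infty$.

Whenever $\hat\psi(0)>1$, the equation $\hat\psi(\lambda)=1$ has a root $\lambda>0$. The solution $e^{\lambda t}v$ from the proof of Theorem 1(b) then has the required properties. $\square$

**Remark 1.** The proof of [11, Lemma 4] uses decay rates $p=Kc_1$ and $q=K+c_2$ for the two diagonal terms of a triangular system. These rates do not follow from (12), which bounds $G$ and $H$ only from below.

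For the gains (10), the variables $x_1$ and $x_2+r_1x_1$ give such a triangular form, with diagonal terms $-r_1$ and $-r_2$. Suppose that the missing bounds $r_1\ge p$ and $r_2\ge q$ are added as hypotheses. Then (12) gives $p>b$ and $q>b(1+p)/(1+b)>b$. If $Kc_1\ge1$ or $b\ge1$, it follows that $pq>b$, and Corollary 1 gives the intended conclusion.

## 5 Positive closed-loop stabilization of the PIDE model

In this section, $\psi$ and $\rho$ refer to $\eta=\delta_0$ unless stated otherwise. A solution of (1)–(2) on $[0,T)$ is continuous in time with values in $L^1$, has $J>0$, and satisfies the equations in integrated form along almost every characteristic. In the product $\Theta S$, the factor $S$ is cancelled against the denominator of the last term of (2).

### 5.1 Stabilizing law

The term by which the nonlinear closed loop differs from (3) has a favourable sign when $\varphi\ge0$. This holds for all gains of the form (10).

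**Theorem 2 (Decay in the nonlinear model).** *Assume that $\varphi(a,\sigma)\ge0$ for $\sigma\le a$, and that $\rho(\omega)<1$ for some $\omega>0$. Then every nonnegative solution of (1)–(2) satisfies, on its interval of existence,*

$$
\|I(t,\cdot)\|_1\le C\,(1+\|S_0\|_1)\,e^{-\omega t}\,\|I_0\|_1,\tag{13}
$$

*with $C$ independent of the solution.*

*Proof.* Let $W=\beta SJ\ge0$ and $\varepsilon(t)=I(t,L)/J(t)\ge0$. Integrating the equation for $I$ over age shows that $J$ is locally absolutely continuous, with

$$
\frac{J'}J=\int_0^L\beta S\,da-\frac1J\int_0^LmI\,da-\varepsilon .
$$

The product rule, (1) and (2) then give

$$
DW=(H+m-\varepsilon)W-\big(\alpha_1+m(m-\alpha_2)\big)I.
$$

For $x=(I,\ W-mI)^T$, this reads

$$
Dx=Mx-\varepsilon We_2,\qquad x(t,0)=bJ(t)e_2.
$$

In the variation of constants formula, the extra term contributes

$$
-\int_{(a-t)^+}^a\varphi(a,\sigma)\,(\varepsilon W)(t-a+\sigma,\sigma)\,d\sigma\le0
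$$

to $I(t,a)$. Hence the positive function $J$ satisfies (6) with $\le$ in place of $=$. This is all that the proof of (9) uses. Finally,

$$
\|x_0\|\le\big(1+\|m\|_\infty+\|\beta\|_\infty\|S_0\|_1\big)\|I_0\|_1 .\qquad\square
$$

**Remark 2.** Conditions (12) are insufficient for the nonlinear model too, even with positive gains and positive vaccination. Take

$$
L=2,\quad \mu=0,\quad \gamma=\beta=1,\quad B=\frac{e^2}{e^2-3},\quad \varepsilon=\frac2{e^2-3},\quad \alpha_1=1-\varepsilon,\quad\alpha_2=2-\varepsilon .
$$

The Riccati equation becomes $\kappa'+\kappa^2+\alpha_2\kappa-\alpha_1=0$. It has constant real solutions, so (12) can be met.

Let $S=Be^{-a}$ and $I=\frac B2ae^{-a}$. Then $J=\frac12$ and $\int_0^L\beta S\,da=1+\varepsilon$, so (2) gives $\Theta=\frac12$. Since $S'=-S$ and $I'=-I+\frac12S$, this is an endemic equilibrium of (1)–(2), with $R=B-S-I$.

### 5.2 Positivity analysis

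The total density $P=S+I+R$ solves $DP=-\mu P$ with $P(t,0)=B$, and does not depend on $\Theta$. For $t\ge L$ it equals $B\ell(a)$, where $\ell(a)=\exp(-\int_0^a\mu)$. Let $N$ be a bound for $\int_0^LP(t,a)\,da$ over all $t\ge0$.

To obtain a nonnegative vaccination rate, [11, Theorem 6] proposes

$$
\alpha_2=3\sup\mu+2\sup\gamma+N\beta,\qquad \alpha_1=m(\alpha_2-m).\tag{14}
$$

The stability asserted there relies on (12), so it requires a new proof.

**Theorem 3 (Eradication with nonnegative vaccination).** *Let $S_0,I_0,R_0\in L^1(0,L)$ be nonnegative, with $0<\|I_0\|_1<N$. Assume that*

$$
\alpha_2\ge\mu+m+\|m\|_\infty+N\beta,\qquad\alpha_1=m(\alpha_2-m),
$$

*as is the case for (14). Then (1)–(2) has a unique solution on $[0,\infty)$. It satisfies $S,I,R,\Theta\ge0$, and (13) holds for some $\omega>0$. Moreover, (8) holds for Model (3) and for Model (4) with all large $k$.*

*Proof. The kernel.* The gains have the form (10) with $r_1=m$ and $r_2=\alpha_2-m-h$, so $\varphi\ge0$. Since $\exp\int_0^sh=\beta(s)/\beta(0)$, formula (11) gives

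$$
\begin{aligned}
\psi(a)&=B\int_0^a\beta(s)\exp\Big(-\int_0^s(\alpha_2-m)-\int_s^am\Big)ds\\
&\le B\ell(a)\int_0^a\beta(s)\exp\Big(-N\int_0^s\beta\Big)ds<\frac{B\ell(a)}N .
\end{aligned}
$$

As $\int_0^LB\ell\le N$, it follows that $\rho(0)<1$. Fix $\omega>0$ with $\rho(\omega)<1$.

For a general $\eta$, the number $\rho(\omega)$ is the $\eta$-integral of the continuous function $\sigma\mapsto b\int_\sigma^L\varphi(a,\sigma)e^{\omega(a-\sigma)}da$. It therefore remains below one for $\eta=d_k\,da$ with $k$ large. Theorem 1(a) gives (8), and Theorem 2 gives (13) for every nonnegative solution.

*Local existence.* The last term of (2) vanishes. The right-hand sides of the equations for $S$ and $I$ are thus bounded and Lipschitz on each set

$$
E_n=\{(S,I)\in X:\ \|S\|_1+\|I\|_1\le n,\ J\ge1/n\}.
$$

Picard iteration along characteristics gives a unique maximal solution on some interval $[0,T)$, and $R$ is then determined by its linear equation. If $T<\infty$, the solution cannot remain in a single $E_n$. Otherwise the integrated equations would give it a limit in $E_n$ at time $T$, from which it could be continued.

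*Positivity.* Integration along characteristics gives $S\ge0$, with $S(t,a)>0$ for $a<t$, and then $I\ge0$. The assumption on $\alpha_2$ now yields $\Theta\ge\beta(N-J)$. As long as $J\le N$, one therefore has $\Theta\ge0$, hence $R\ge0$, and hence

$$
J(t)\le N-\|S(t,\cdot)\|_1<N\qquad(t>0).
$$

Since $J(0)<N$, the function $J$ never reaches $N$. Thus $\Theta,R\ge0$ and $\|S\|_1+\|I\|_1\le N$ on $[0,T)$.

*Global existence.* One has $\Theta+\mu+\beta J\le\|\alpha_2\|_\infty+N\|\beta\|_\infty$. So $S(t,a)$ is bounded below by a positive constant for $a<t$. The equation for $I$ then gives, for some $c>0$,

$$
J(t)\ge c\int_0^{\min\{t,L\}}\int_{t-a}^tJ(s)\,ds\,da .
$$

If $T$ were finite, the right-hand side would have a positive limit as $t\uparrow T$. Then $\inf_{[0,T)}J>0$, and the solution would remain in some $E_n$. Hence $T=\infty$. $\square$

## 6 Conclusion and Perspectives

The linear closed-loop models of [11] were reduced to a scalar renewal equation in Lemma 1. Theorem 1 then gave an exact stability condition, with or without approximation at birth. It replaces the original conditions, which Proposition 1 shows to be insufficient. Corollary 1 provides any prescribed decay rate for the linear models. Theorem 3 confirms that the gains (14) eradicate the disease in the nonlinear model with nonnegative vaccination.

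Two questions are not addressed here. The first is to describe all gains for which the nonlinear model retains a nonnegative state and input. The second is the effect of an upper bound on the vaccination rate.

## Appendix A. Notation summary

| Symbol | Interpretation | Notation in [11] |
|---|---|---|
| $\alpha_1,\alpha_2$ | Feedback gains | $\tilde\alpha_1,\tilde\alpha_2$ |
| $m$ | Removal rate | $\mu+\gamma$ |
| $b$ | Coupling coefficient at birth | $\beta(0)B$, also written $\beta_0B$ |
| $x$ | State in normal form | $(\bar I,\bar S)^T$ or $\bar x_k$ |
| $J$ | Total infected population | $\int_0^LI\,da$ |
| $\eta$ | Age distribution of the birth term | $\delta_0$ or $d_k$ |
| $\psi,\ \rho$ | Renewal kernel and its weighted $L^1$ norm | none |
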